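# How Close Can Subquadratic Hierarchical Clustering Get to the Exact Tree?

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-Linkage and Ward's method can be run in subquadratic time on high-dimensional Euclidean inputs if each merge may cost $\gamma$ times as much as the best one. Abboud, Cohen-Addad and Houdrouge, who proved this, asked whether the resulting tree is close to the exact tree. We answer this question for the heights at which pairs of points are joined. Under the randomized Strong Exponential Time Hypothesis (SETH), we also limit what any other $O(n^{2-\delta})$-time algorithm can achieve.

For Ward's method, the best achievable factor under SETH is $\exp(\Theta(n^{1/3}))$. The lower bound holds in dimension $O(n^{2/3})$, even if only 51% of the pairs need to be approximated. It is matched by sorting a random projection of the input. For fixed $\gamma>1$, the worst-case error of $\gamma$-approximate merging is larger, namely $\exp(\Theta(\sqrt n))$.

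Average-Linkage behaves differently. For fixed $\gamma$, every $\gamma$-approximate tree is within a factor $\mathrm{poly}(1/\varepsilon)$ of the exact one on all but an $\varepsilon$ fraction of the pairs, and under SETH this polynomial dependence is unavoidable. For both methods, SETH also rules out predicting the flat clusterings of the exact tree noticeably better than a coin flip.

## 1 Introduction

Agglomerative hierarchical clustering starts from $n$ singleton clusters and repeatedly merges the cheapest pair. Single-Linkage charges the minimum distance between the two clusters, Average-Linkage charges their average distance, and Ward's method charges the increase in the error sum-of-squares. The output is a tree with heights, called a dendrogram. The *height* of a cluster is the largest cost of a merge used to build it. The height $h(x,y)$ of a pair of points, also called their cophenetic distance, is the height of the smallest cluster containing both.

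All three procedures begin by merging the closest pair, so under SETH they need essentially quadratic time in high dimension [10]. Abboud, Cohen-Addad and Houdrouge [1] got around this barrier by relaxing the rule. Call a run *$\gamma$-approximate* if each merge costs at most $\gamma$ times the cheapest merge available. They compute such runs in time $\widetilde O(nd)+n^{1+O(1/\gamma)}$, up to factors polylogarithmic in the aspect ratio.

This guarantee concerns one step at a time. In their Section 1.3, the authors ask whether the final tree is close to the exact one, and they describe their broader goal as getting as close to the exact output as possible. How close can one get? The closest pair barrier does not say, because it concerns a single merge at the bottom of the tree.

For Single-Linkage the answer is simple. If $x$ and $y$ are connected by steps of length at most $s$, then every merge of a $\gamma$-approximate run costs at most $\gamma s$ until they are joined. Conversely, a cluster of height $s$ is connected by steps of length at most $s$. So all heights are correct up to a factor $\gamma$. This paper treats the other two procedures.

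### 1.1 Our Contribution

Two numbers are *within a factor $K$* if each is at most $K$ times the other. A *subquadratic algorithm* is a randomized algorithm that runs in time $O(n^{2-\delta})$ for some $\delta>0$ and succeeds with probability $2/3$. SETH always refers to randomized algorithms. Inputs are multisets of $n$ points in $\mathbb R^d$.

Our main result is that Ward's dendrogram cannot be approximated within any reasonable factor.

**Theorem 1.1.** *Assume SETH. For every $\varepsilon>0$ there is $c>0$ such that no subquadratic algorithm outputs a dendrogram whose heights are within a factor $\exp(cn^{1/3})$ of those of exact Ward's on a $\frac12+\varepsilon$ fraction of the pairs. This holds even when $d=O(n^{2/3})$ and the whole input has $\widetilde O(n^{5/3})$ bits.*

*For every constant $C$, the same holds for the factor $n^C$, with $O(\log n)$-bit coordinates and $d=(\log n)^{O(1)}$, where the exponent depends on $\delta$.*

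The exponent $1/3$ is the right one.

**Theorem 1.2.** *In every exact run of Ward's method, all pairs satisfy*
$$\tfrac1{2n}\|x-y\|^2\le h(x,y)\le \exp(O(n^{1/3}))\,\|x-y\|^2 .$$
*With $O(nd+n\log n)$ arithmetic operations one can compute a dendrogram that, with probability $1-O(1/n)$, is within a factor $\exp(O(n^{1/3}))$ of exact Ward's on all pairs.*

The algorithm only sorts a random projection. In the worst case, its guarantee is better than that of $\gamma$-approximate merging.

**Theorem 1.3.** *Fix $\gamma>1$ and $\varepsilon>0$. Every $\gamma$-approximate run of Ward's method is within a factor $\exp(O(\sqrt n))$ of every exact run on all pairs. For infinitely many $n$, some input of dimension $O(n)$ has a $\gamma$-approximate run that is off by a factor $\exp(\Omega(\sqrt n))$ on a $1-\varepsilon$ fraction of the pairs.*

For Average-Linkage the question of [1] has a positive answer, and under SETH their algorithm is optimal up to the degree of a polynomial.

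**Theorem 1.4.** *(a) Let $\gamma\ge1$ and $0<\varepsilon\le\frac12$. In any metric space, every $\gamma$-approximate run of Average-Linkage is within a factor $(1/\varepsilon)^{O(\gamma\log 2\gamma)}$ of every exact run on all but an $\varepsilon$ fraction of the pairs. In particular, it is within $n^{O(\gamma\log2\gamma)}$ on all pairs.*

*(b) Assume SETH and let $\varepsilon>0$ be a small enough constant. No subquadratic algorithm gets within a factor $(1/\varepsilon)^{1/5}$ of exact Average-Linkage on all but an $\varepsilon$ fraction of the pairs, or within $n^{1/5}$ on all pairs. This holds in polylogarithmic dimension, with exponent depending on $\delta$.*

Our last result ignores heights. The *$q$-clustering* of a run is its partition when $q$ clusters remain. Two partitions *agree* on a pair if both join it or both separate it. A random bipartition agrees with any given partition on half of the pairs in expectation.

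**Theorem 1.5.** *Assume SETH. For every $\varepsilon>0$ there is a constant $q$ such that no subquadratic algorithm outputs a partition that agrees with the $q$-clustering of exact Ward's on a $\frac12+\varepsilon$ fraction of the pairs. The same is true for Average-Linkage. Both statements hold in polylogarithmic dimension, with exponent depending on $\delta$.*

The lower bounds use two gadgets. A *switch* converts the existence of one close pair into a small change in the cost of a late merge. An *amplifier* uses that change to decide whether several heavy clusters merge at once or are first dragged apart.

For Ward's method, dragging is very cheap. A cluster of size $n$ is pulled by successive groups of about $n^{1/3}$ points. The points of a group are mutually orthogonal, which keeps them from merging with each other, but they all lean slightly in one direction. About $n^{2/3}$ such points double the distance between the heavy clusters, so $n$ points double it about $n^{1/3}$ times. The upper bound shows that exact merges cannot drag a centroid any faster.

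### 1.2 Related Works

The closest earlier lower bound is the observation in [1] that exact runs solve closest pair, which is hard by the theorem of Karthik and Manurangsi [10]. Our reductions start from that theorem. Exact Average-Linkage is also known to be hard for planar graph metrics [2] and for similarity graphs [4], and approximate merging is hard in dynamic graphs [14]. These results concern algorithms that follow the merge rule, exactly or approximately. We know of no earlier lower bound for Euclidean inputs that applies to every tree with roughly the right heights.

Cohen-Addad, Karthik and Lagarde [7] and Bathie and Lagarde [5] approximate the best ultrametric fit in subquadratic time, which is a different target. The experiments in [7] found Ward's method to have comparatively large distortion. Theorem 1.2 and our amplifier determine its worst case, up to the constant in the exponent. Großwendt, Röglin and Schmidt [9] gave high-dimensional inputs on which Ward's method has a poor $k$-means cost.

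Carlsson and Mémoli [6] showed that Single-Linkage is stable under perturbations and that Average-Linkage is not. Theorem 1.4(a) is a scaling distortion bound in the sense of Abraham, Bartal and Neiman [3], who construct ultrametrics specifically to obtain such bounds. Its proof adapts a stopping-time argument familiar from the theory of Muckenhoupt weights [8]. It also uses the fact that the inner average distance of a cluster is bounded by its merge costs [1, 12]. Our amplifier for Average-Linkage resembles the instance of Laber and Batista [12] with growing weights on a line.

### 1.3 On our Notion of Closeness

Heights determine the dendrogram up to the resolution of ties, and the fraction of agreeing pairs is the usual Rand index. Neither measure involves an objective function, so neither faces the objection in [1] that very different trees can have equal cost.

Our lower bounds hold for every way of breaking ties, so the algorithm may aim at whichever exact run it prefers. They are worst-case and asymptotic. The hard inputs contain repeated points and the constants are large, so the results do not conflict with the good empirical performance reported in [1].

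## 2 The Limits of Approximating Ward's Method

### 2.1 Preliminaries

For a cluster $A$, let $\sigma(A)$ be the sum of its points, $\mu(A)=\sigma(A)/|A|$, and $ESS(A)=\sum_{x\in A}\|x-\mu(A)\|^2$. Define its *energy* as $E(A)=\|\sigma(A)\|^2/|A|$. Ward's cost is $W(A,B)=\frac{|A||B|}{|A|+|B|}\|\mu(A)-\mu(B)\|^2$. Expanding the square gives
$$W(A,B)=\frac{|B|E(A)+|A|E(B)-2\langle\sigma(A),\sigma(B)\rangle}{|A|+|B|}=E(A)+E(B)-E(A\cup B).\tag{1}$$

We use the standard variance decomposition and the reducibility of Ward's method (see [13]).

**Fact 1.** *(a) If $U$ is the disjoint union of $U_1,\dots,U_\ell$, then*
$$ESS(U)-\sum_iESS(U_i)=\sum_{i<j}\frac{|U_i|+|U_j|}{|U|}\,W(U_i,U_j).$$
*(b) If $W(A,B)\le\min\{W(A,C),W(B,C)\}$, then $W(A\cup B,C)\ge\min\{W(A,C),W(B,C)\}$. In particular, the costs in an exact run never decrease.*

Fix $\rho=10^{-3}$. An instance of *Unique Close Pair* consists of unit vectors $p_1,\dots,p_N$ and a number $t>0$, all given by $O(\log N)$-bit rationals. It is promised that:

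- $|\langle p_i,p_j\rangle|\le\rho$ for $i\ne j$, and $2-\rho\le t^2\le2-\rho/2$;
- either all pairs are at distance more than $t$ (NO), or one pair is at distance less than $t$ and all others are at distance more than $t$ (YES).

**Lemma 2.1.** *Assume SETH. For every $\delta>0$ there is $C$ such that no $O(N^{2-\delta})$-time algorithm decides Unique Close Pair in dimension $(\log N)^C$.*

All lemmas are proved in the appendix. In the analysis we name the close pair $p_1,p_2$ and assume that $N$ is large. Given $\varepsilon\in(0,1)$, we fix integers $q\ge4/\varepsilon$ and $\kappa\ge\max\{1000,24/\varepsilon\}$, and put $a=\kappa N$.

### 2.2 The Lower Bound

#### 2.2.1 Orthogonal Copies

For a multiset $Q$, let $Q^{(q)}$ consist of $q$ copies of $Q$ in mutually orthogonal subspaces. By (1), the cost of two clusters in different copies is a weighted average of their energies. This lets us analyze one copy at a time. Call a merge *safe* if it costs less than the energy of every cluster present just before it.

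**Lemma 2.2.** *Let $\Pi$ be a partition of $Q$ and let $D\in\Pi$. Suppose that:*

1. *every exact run on $Q$ reaches $\Pi$ through safe merges of cost less than $E(D)$;*
2. *every other cluster of $\Pi$ has energy more than $E(D)$, and every two clusters of $\Pi$ have cost more than $E(D)$.*

*Then every exact run on $Q^{(q)}$ reaches the partition formed by the $q$ copies of $\Pi$. Its next $q-1$ merges unite the copies of $D$, each at cost $E(D)$.*

#### 2.2.2 The Switch

Let $e$ be a new coordinate vector and $\bar p=\frac1N\sum_ip_i$. Put
$$H=\frac{2Na}{a+2N}\Big(\frac{t^2}4+\|\bar p\|^2\Big).$$
Since $\|\bar p\|^2\le\rho+1/N$, we have $0.99N\le H\le1.01N$. Choose an $O(\log N)$-bit rational $L>0$ with $H+0.2\le aL^2\le H+0.3$. The switch is $S=Z\cup Y$, where:

- $Z$ consists of $a$ points located at $Le$;
- $Y$ consists of the points $b_i=Le+p_i$ and their twins $b_i'=b_i+te$.

Thus $W(Z,Y)=H$, and all points of $S$ have norm at most 2. In the YES case, write $Z^*=Z\cup\{b_1,b_2\}$ and $Y^*=Y\setminus\{b_1,b_2\}$.

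**Lemma 2.3.** *Every exact run on $S$ reaches $\{Z,Y\}$ in the NO case and $\{Z^*,Y^*\}$ in the YES case. Each merge on the way costs less than $\min\{E(C),3|C|,N/100\}$ for every cluster $C$ then present. Moreover:*

- *in the NO case, $E(Z)>H$ and $E(Y)>H$;*
- *in the YES case, $H<E(Z^*)<H+0.4$, while $E(Y^*)$ and $W(Z^*,Y^*)$ exceed $H+0.9$.*

#### 2.2.3 The Amplifier

Put $M=a+3N$. Let $k$ and $w$ be perfect squares, with $k\to\infty$ as $N\to\infty$, such that
$$9M\le k^3w\le36M.\tag{2}$$
Take $k^2$ new coordinate vectors $f_{g,i}$, where $1\le i\le k$ and the index $g$ is read modulo $k$. Define
$$u_{g,i}=\frac e{\sqrt k}+f_{g,i}-\frac1k\sum_{j=1}^kf_{g,j}.$$
For each $g$, the vectors $u_{g,1},\dots,u_{g,k}$ are orthonormal and sum to $\sqrt k\,e$. If $g\not\equiv g'\pmod k$, then $\langle u_{g,i},u_{g',j}\rangle=1/k$. Define
$$r_0=\Big\lceil\Big(1+\frac1{2\sqrt\kappa}\Big)\sqrt H\Big\rceil,\qquad r_{g+1}=\Big\lceil\Big(1+\frac2k\Big)r_g\Big\rceil,\qquad G=\Big\lfloor\frac N{kw}\Big\rfloor .$$
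By (2), $G=\Theta(k^2)$ and $r_0\ge k$. Hence $1+2/k\le r_{g+1}/r_g\le1+3/k$, and $r_G^2=N\exp(\Theta(k))$.

For $0\le g<G$ and $1\le i\le k$, the *clump* $X_{g,i}$ consists of $w$ points located at $(r_g/\sqrt w)\,u_{g,i}$. Its energy is $r_g^2$. The $k$ clumps with first index $g$ form *group $g$*. Let $Q$ be the union of $S$ and all the clumps, so that $|Q|\le M$.

**Lemma 2.4.** *(a) Two distinct clumps from groups numbered at least $g$ have cost at least $r_g^2$.*

*(b) For every clump $X$ and nonempty $C\subseteq S$, we have $W(C,X)>\min\{3|C|,N/100\}$. If $|C|\ge N$, then $W(C,X)>H+1$.*

*(c) Starting from the partition into $S$ and the clumps, all merges of an exact run are safe and cost less than $r_G^2$. Moreover, $E(Q)\ge r_G^2$.*

#### 2.2.4 The Main Reduction

*Proof of Theorem 1.1, and of Theorem 1.5 for Ward's method.* The input is $Q^{(q)}$, with $n=\Theta(N)$ points. Call a pair *special* if its points lie in two different copies of $Z$. The fraction of special pairs is at least $(1-1/q)(a/M)^2\ge1-\varepsilon/2$.

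Consider an exact run on $Q$. It first merges coincident points at cost zero. Note that $r_0^2>H+1$. By Lemma 2.3 and Lemma 2.4(a,b), the run then reduces $S$ to two clusters through safe merges, without touching a clump.

In the YES case, apply Lemma 2.2 with $D=Z^*$ and with $\Pi$ consisting of $Z^*$, $Y^*$ and the clumps. Its second condition follows from Lemma 2.3 and Lemma 2.4(a,b). All special pairs get height $E(Z^*)\le2N$. More than $q$ clusters remain at that point, so the $q$-clustering joins every special pair.

In the NO case, the next merge joins $Z$ and $Y$ at cost $H$, and it is safe. By Lemma 2.4(c), we can apply Lemma 2.2 with $\Pi=\{Q\}$ and $D=Q$. All special pairs get height $E(Q)\ge N\exp(\Omega(k))$. The $q$-clustering consists of the copies of $Q$, so it separates every special pair.

For a small enough $c'=c'(\varepsilon)>0$, the height of a special pair within a factor $\exp(c'k)$ therefore reveals the answer. So does its status in the $q$-clustering. If the output is correct on a $\frac12+\varepsilon$ fraction of the pairs, then at least a $\frac12+\frac\varepsilon2$ fraction of all pairs vote for the right answer. Sampling $O(\varepsilon^{-2})$ pairs then decides the instance.

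It remains to choose $k$ and $w$.

- Take $w=1$ and let $k$ be the least square with $k^3\ge9M$. Then $k=\Theta(n^{1/3})$ and $d=O(n^{2/3})$. Each amplifier point has $k+1$ nonzero coordinates, which are rationals of $O(k)$ bits. So the input can be written in time $\widetilde O(n^{5/3})$.
- Alternatively, let $k$ be the least square above $C'\log N$ for a large constant $C'$, and let $w$ be the least square with $k^3w\ge9M$. Then $\exp(c'k)\ge n^C$, the dimension is polylogarithmic, and the coordinates have $O(\log n)$ bits.

In both cases a subquadratic algorithm contradicts Lemma 2.1. $\square$

### 2.3 The Matching Upper Bound

The key fact is that a centroid moves sublinearly in the number of points it absorbs.

**Lemma 2.5.** *Let $A\subset A'$ be clusters of an exact run, with $|A'|=|A|+m$. If $A'$ has height at most $T$, then*
$$\|\mu(A')-\mu(A)\|\le3\sqrt T\,m^{3/4}/|A|.$$

*Proof of Theorem 1.2.* Let $C$ be the smallest cluster containing $x$ and $y$. Then $ESS(C)$ is the sum of the costs of the merges that built $C$. Hence $\|x-y\|^2/2\le ESS(C)\le n\,h(x,y)$. This holds for approximate runs too.

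For the upper bound, follow the clusters $A\ni x$ and $B\ni y$ until just before they are joined. Let $s=\|\mu(A)-\mu(B)\|$, so that $W(A,B)\le\min\{|A|,|B|\}s^2$. If a $\gamma$-approximate run merges $A$ with $C$, then
$$\|\mu(A\cup C)-\mu(A)\|^2=\frac{|C|\,W(A,C)}{|A|(|A|+|C|)}\le\frac{\gamma|C|}{|A|+|C|}\,s^2,\tag{3}$$
and likewise for $B$. In an exact run, one merge therefore at most doubles $s$. If $s$ ever vanishes then $h(x,y)=0$, so assume it does not.

Divide the run into epochs. Let $n_A,n_B,s_0$ be the values of $|A|,|B|,s$ at the start of an epoch. The epoch ends as soon as one of the three has at least doubled. An epoch multiplies $s$ by at most 4, and each of its merges costs at most $8\min\{n_A,n_B\}s_0^2$.

A size doubles in at most $2\log_2n$ epochs. In any other completed epoch, one centroid, say that of $A$, moves by at least $s_0/2$ while absorbing $m<n_A$ points. Lemma 2.5 gives
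$$s_0/2\le3\sqrt{8n_A}\;s_0\,m^{3/4}/n_A,$$
so $m\ge n_A^{2/3}/44$. Thus $|A|^{1/3}+|B|^{1/3}$ grows by at least a positive constant. There are therefore $O(n^{1/3})$ epochs, and at the end $h(x,y)\le ns^2\le\exp(O(n^{1/3}))\|x-y\|^2$.

For the algorithm, project the points onto a standard Gaussian vector. With probability $1-O(1/n)$, every distance is multiplied by a factor in $[n^{-3},n]$. Sort the projections and output their Single-Linkage tree with squared heights. The height of a pair is the square of the largest gap between consecutive projections in the interval it spans. This is within a factor $n^8$ of $\|x-y\|^2$, and the claim follows. $\square$

The NO instances above show, without any hypothesis, that the factor $\exp(O(n^{1/3}))$ in the first statement of the theorem is tight.

### 2.4 The Error of $\gamma$-Approximate Runs

*Proof of Theorem 1.3.* By (3), a merge of $A$ with $C$ increases $\ln s$ by at most
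$$\sqrt{\frac{\gamma|C|}{|A|+|C|}}\le\sqrt\gamma\sum_{j=|A|+1}^{|A|+|C|}j^{-1/2}.$$
Summing over the merges of both clusters gives $s\le \exp(4\sqrt{\gamma n})\|x-y\|$ throughout. Every merge up to and including the one that joins $x$ and $y$ costs at most $\gamma ns^2$. Together with the lower bound on $h(x,y)$ and Theorem 1.2, this proves the first claim.

For the example, put $\beta=1-1/\gamma$, $M'=a+N$ and $\lambda=1+\beta/\sqrt{M'}$. Take orthonormal vectors $e,f_0,\dots,f_{N-1}$. Let $A_0$ consist of $a$ points at $(\sqrt{M'}/a)e$, and define
$$x_j=\lambda^j\big(\beta e+\sqrt{1-\beta^2}\,f_j\big),\qquad A_{j+1}=A_j\cup\{x_j\}\qquad(0\le j<N).$$
By induction, $\langle\sigma(A_j),e\rangle=\sqrt{M'}\lambda^j$. It follows that $\lambda^{2j}\le E(A_j)\le(M'+N)\lambda^{2j}/a\le3\lambda^{2j}$.

The input is $A_N^{(q)}$. The run first merges coincident points. In round $j=0,\dots,N-1$, it merges $A_j$ with $x_j$ in each copy. Once $\beta\sqrt{M'}\ge1$, equation (1) shows that these merges cost at most $\lambda^{2j}$.

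During round $j$, any two clusters $U,V$ have energies at least $\lambda^{2j}$, and the cosine between their sums is at most $\beta$. So $2\langle\sigma(U),\sigma(V)\rangle\le\beta(|V|E(U)+|U|E(V))$, and (1) gives $W(U,V)\ge\lambda^{2j}/\gamma$. These merges are therefore $\gamma$-approximate. We finish the run with exact merges.

Pairs in different copies of $A_0$ form at least a $1-\varepsilon$ fraction of all pairs. They get height $E(A_N)\ge\lambda^{2N}=\exp(\Omega(\sqrt n))$. Their distance is at most 1, so their exact height is at most $\exp(O(n^{1/3}))$ by Theorem 1.2. $\square$

## 3 The Limits of Approximating Average-Linkage

### 3.1 Preliminaries

Write $\mathrm{avg}(A,B)$ for the mean of $\mathrm{dist}(x,y)$ over $A\times B$. It satisfies the triangle inequality [1, Lemma 3.1]. Also, $\mathrm{avg}(A\cup B,C)$ is a weighted average of $\mathrm{avg}(A,C)$ and $\mathrm{avg}(B,C)$. Hence the minimum cost available never decreases, whichever merges are made.

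### 3.2 The Upper Bound

**Lemma 3.1.** *Suppose a $\gamma$-approximate run merges $A$ with $B$, and let $0<\varepsilon\le\frac12$. For all but an $\varepsilon$ fraction of the pairs $(x,y)\in A\times B$, the height $h(x,y)$ is within a factor $(1/\varepsilon)^{O(\gamma\log2\gamma)}$ of $\mathrm{dist}(x,y)$.*

Every pair is joined by exactly one merge. Applying the lemma with $\varepsilon/2$ to both the approximate and the exact run proves Theorem 1.4(a). Taking $\varepsilon=n^{-2}$ covers all pairs.

### 3.3 The Lower Bounds

The switch needs only a small change. Given a base point $z$, let $Z$ consist of $a$ points at $z$. Let $Y$ consist of the points $b_i=z+p_i+\frac65e$ and $b_i'=b_i+te$. Define $S$, $Z^*$ and $Y^*$ as before. The distances $\alpha=\|b_i-z\|\in(1.56,1.57)$ and $\alpha'=\|b_i'-z\|\in(2.79,2.80)$ do not depend on $i$. In this section, put $H=(\alpha+\alpha')/2\in(2.17,2.19)$.

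**Lemma 3.2.** *Let $a\ge1000N$. Through merges of cost at most $2.001$, every exact run on $S$ reaches $\{Z,Y\}$ in the NO case and $\{Z^*,Y^*\}$ in the YES case. Moreover, $\mathrm{avg}(Z,Y)=H$ and $\mathrm{avg}(Z^*,Y^*)\ge H+0.5/N$.*

*Proof of Theorem 1.5 for Average-Linkage.* Take $z=Le$, with $L$ rational and $H+0.1/N\le\sqrt2L\le H+0.2/N$. The input is $S^{(q)}$. All distances between copies are at least $\sqrt2L>H$, so each copy first reaches its two clusters.

In the NO case, each copy is then completed at cost $H$. The $q$-clustering separates all special pairs.

In the YES case, two copies of $Z^*$ have cost at most $\sqrt2L+4\alpha/a<H+0.3/N$. A copy of $Y^*$ has cost at least $H+0.5/N$ with its own $Z^*$, and is at distance more than 3 from all other copies. So the copies of $Z^*$ are united next, leaving $q+1$ clusters. The $q$-clustering joins all special pairs. The vote of Section 2.2.4 completes the proof. $\square$

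*Proof of Theorem 1.4(b).* Use one switch, with $z=0$ and $a=1000N$. Choose a rational $\ell\in[H+0.1/N,\,H+0.2/N]$. For an integer $J$ with $3^J\le N$, put $w=\lceil N/3^J\rceil$ and $\ell_j=(\ell+0.001)(5/3)^{j-1}$. Add:

- a set $R_0$ of $w$ points at $-\ell e$;
- for $1\le j\le J$, a set $R_j$ of $2\cdot3^{j-1}w$ points at $-(2\ell_j-0.001)e$.

There are $n\le1004N$ points. All new nonzero distances exceed $H$, so the run first forms the sets $R_j$ and the two clusters of the switch.

In the YES case, $\mathrm{avg}(R_0,Z^*)\le\ell+2\alpha/a<H+0.3/N$, and every other cost is at least $H+0.5/N$. So the pairs in $R_0\times Z$ get height at most 3.

In the NO case, $Z$ and $Y$ merge next. The mean $e$-coordinate of $S$ exceeds $0.002$. Let $A_j=R_0\cup\dots\cup R_j$. By induction, $\mu(A_j)=-(\ell_{j+1}-0.001)e$. Therefore
$$\mathrm{avg}(A_{j-1},R_j)=\ell_j,\qquad \mathrm{avg}(A_{j-1},S)\ge\ell_j+0.001 .$$
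The sets $R_j,\dots,R_J$ are at distance at least $\frac43\ell_j$ from each other and from $S$, and $R_j$ is the one closest to $A_{j-1}$. So the run forms $A_1,\dots,A_J$ in order. The pairs in $R_0\times Z$ get height at least $\ell_{J+1}\ge2(5/3)^J$.

The pairs in $R_0\times Z$ are at least a $1/(505\cdot3^J)$ fraction of all pairs. Take the largest $J$ with $3^J\le1/(1600\varepsilon)$. The fraction is then at least $3\varepsilon$, so the output is accurate on at least two thirds of these pairs. Since $\log_3(5/3)>0.46$, the two cases differ by a factor $\Omega(\varepsilon^{-0.46})$, which exceeds $(\varepsilon^{-1/5})^2$ for small $\varepsilon$. Sampling from $R_0\times Z$ thus decides the instance, contradicting Lemma 2.1. For the statement about all pairs, take $J=\lfloor\log_3N\rfloor$. $\square$

## A Missing Proofs and Details

### A.1 Hardness of Unique Close Pair

We use the following result [10, Theorem 1.4 and the remark after it]. Under SETH, for every $\delta'>0$ there is $C'$ such that closest pair among $N_0$ points of $\{0,1\}^{d_0}$, with $d_0=(\log N_0)^{C'}$, cannot be solved in time $O(N_0^{2-\delta'})$.

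*Proof of Lemma 2.1.* Suppose Unique Close Pair can be decided in time $O(N^{2-\delta})$, where $\delta\le1$. We solve closest pair for $\delta'=\delta/3$. Check for duplicates by sorting, then try $r=1,\dots,d_0$ in order. At stage $r$, all Hamming distances are known to be at least $r$. We must decide whether some pair, called close, is at distance $r$.

*Normalization.* We use random parities, as in [11]. Let $\theta=(\rho/2)^{1/r}$, computed to $O(\log N_0)$ bits. Pick a set $I$ containing each coordinate independently with probability $(1-\theta)/2$, and let $\chi(x)=(-1)^{\sum_{i\in I}x_i}$. Then $\mathbb E[\chi(x)\chi(y)]=\theta^{\|x-y\|_1}$. Up to negligible rounding, this equals $\rho/2$ for close pairs and lies in $[0,\rho/2-\rho/(4d_0)]$ for the others.

Map each $x$ to the unit vector $m^{-1/2}(\chi_1(x),\dots,\chi_m(x))$, using independent parities, where $m=O(d_0^2\log N_0)$ is a perfect square. By Hoeffding's inequality, with high probability all inner products are within $\rho/(20d_0)$ of the values above. Choose a rational $t$ such that $1-t^2/2$ is within $\rho/(20d_0)$ of $\rho/2-\rho/(8d_0)$. The first promise now holds. Close pairs are at distance less than $t$, and all other pairs are at distance more than $t$.

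*Isolation.* Test $O(N_0^{3/2}\log N_0)$ random pairs. If there are at least $\sqrt{N_0}$ close pairs, this finds one with high probability.

Otherwise at most $2\sqrt{N_0}$ points belong to close pairs. A random subset of size $N=\lfloor\sqrt{N_0}/4\rfloor$ contains a given close pair with probability $\Omega(1/N_0)$. Conditioned on this, it contains no other such point with probability at least $1/2$.

Run the assumed algorithm on $O(N_0\log N_0)$ random subsets, with its error reduced by repetition and its time bound enforced. If there is no close pair, all subsets are NO instances. If there is one, then with high probability some subset is a valid YES instance. The dimension is polylogarithmic in $N$ and the total time is $\widetilde O(N_0^{2-\delta/2})$, a contradiction. $\square$

### A.2 Proofs for Ward's Method

*Proof of Lemma 2.2.* Suppose inductively that all merges so far lie inside copies, and that in each copy they form the start of an exact run that has not gone beyond $\Pi$. If some copies have not reached $\Pi$, let $c$ be the cheapest cost inside these copies.

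By the first condition, $c$ is less than $E(D)$ and less than every energy in these copies. By the second, it is also less than every energy and every cost in the other copies. By (1), every pair from two different copies costs more than $c$. So the next merge preserves the inductive claim, and eventually all copies reach $\Pi$.

At that point two copies of $D$ have cost $E(D)$, and every other pair costs more. A union of copies of $D$ again has energy $E(D)$, so two such unions have cost $E(D)$. By Fact 1(b), their costs to all other clusters stay above $E(D)$. $\square$

*Proof of Lemma 2.3.* The run first forms $Z$ at cost zero, while all energies are positive.

*Forming pairs.* Divide $S$ into blocks: $Z$ and the twin pairs $\{b_i,b_i'\}$, except that in the YES case $\{b_1,b_2,b_1',b_2'\}$ is one block. Two singletons in different blocks have cost more than $t^2/2$. A singleton and $Z$ have cost at least $a/(a+1)>t^2/2$. By Fact 1(b), all merges of cost at most $t^2/2$ stay inside blocks.

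Each two-point block merges at cost $t^2/2$. The four-point block forms $B=\{b_1,b_2\}$ and $\{b_1',b_2'\}$ at a smaller cost, and these two pairs have cost $t^2$. All these merges cost less than 1, while all energies exceed 1. In particular, $E(B)=1+\langle p_1,p_2\rangle+2L^2$ and $\langle p_1,p_2\rangle>1-t^2/2>0$.

*Estimates.* Call the pairs other than $B$ *ordinary*. An ordinary pair has centroid $(L+t/2)e+v$, where $v=p_i$ or $v=(p_1+p_2+te)/2$. These vectors satisfy $\langle v,e\rangle\ge0$, and their Gram matrix differs from the identity by at most $\rho$ in each entry. Hence, for disjoint unions $U,U'$ of $j$ and $j'$ ordinary pairs,
$$|W(U,U')-2|\le8\rho\min\{j,j'\},\qquad\|\mu(U)\|^2\ge\|\mu(U)-Le\|^2\ge\frac1j+0.498.\tag{4}$$
So $E(U)\ge2+0.9j$. Since $a/(a+2N)\ge0.998$ and $\|\mu(Z^*)-Le\|\le2/a$, the costs $W(U,Z)$ and $W(U,Z^*)$ are also at least $2+0.9j$.

*The remaining merges.* In the YES case,
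$$W(B,Z)<1+\langle p_1,p_2\rangle\le\min\{E(B),1+\rho\}.$$
The cost of $B$ with an ordinary pair is $t^2$ or $t^2/4+\|p_i-(p_1+p_2)/2\|^2$, and both exceed $1.9$. By the estimates above, all other costs and energies also exceed $1.9$. So $B$ joins $Z$ next, within the claimed bounds.

In both cases, suppose at least two unions of ordinary pairs remain. By (4), a union $U$ of $j$ pairs has cost at most $2+8\rho j$ with any other union. This is less than its cost with the cluster containing $Z$, and less than each of $E(U)$, $3|U|$ and $N/100$. The cluster containing $Z$ has energy and size above $N/100$. So the ordinary pairs merge into one cluster, within the claimed bounds.

*The final values.* Let $E'$ denote energy after moving the origin to $Le$. Costs do not depend on the origin, and $E\ge E'$ on subsets of $Y$. By (1), $H=E'(Y)-E'(S)$, and $E'(S)>0$. So $E(Y)\ge E'(Y)>H$. Also $E(Z)=aL^2>H$.

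In the YES case, $E(Z^*)=(a+2)L^2+\|p_1+p_2\|^2/(a+2)$ lies in $(H,H+0.4)$, because $L^2<0.002$. Let $y=Nte+2\sum_ip_i$ be the sum of $Y$ relative to $Le$. Then $\|y\|^2\ge N^2t^2$ and $\langle y,p_1+p_2\rangle\le4(1+\rho N)$. Therefore
$$E'(Y^*)-E'(Y)=\frac{\|y-p_1-p_2\|^2}{2N-2}-\frac{\|y\|^2}{2N}\ge\frac{t^2}2-\frac{4(1+\rho N)}{N-1}>0.9 .$$
It follows that $E(Y^*)>H+0.9$ and $W(Z^*,Y^*)\ge E'(Y^*)-E'(S)>H+0.9$. $\square$

*Proof of Lemma 2.4.* (a) Let the clumps have directions $u,u'$ and energies $r^2,(\lambda r)^2$, with $\lambda\ge1$ and $r\ge r_g$. Their cost is $r^2\big(\frac{1+\lambda^2}2-\lambda\langle u,u'\rangle\big)$. The factor in parentheses is at least 1 in each of the three possible cases:

- In the same group, $\lambda=1$ and $\langle u,u'\rangle=0$.
- In groups that differ modulo $k$, $\lambda\ge1+2/k$ and $\langle u,u'\rangle=1/k$.
- In distinct groups that agree modulo $k$, $\lambda\ge(1+2/k)^k\ge3$.

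(b) By (2), $w=o(N)$, so $r_0^2/w\to\infty$. Points of $S$ have norm at most 2, and points of $X$ have norm at least $r_0/\sqrt w$. Hence
$$W(C,X)\ge(1-o(1))\frac{|C|\,r_0^2}{|C|+w}\ge\frac{1-o(1)}2\min\Big\{r_0^2,\ \frac{r_0^2}w|C|\Big\}.$$
This gives the first claim. If $|C|\ge N$, the middle expression is $(1-o(1))r_0^2$. This exceeds $H+1$ because $r_0^2\ge(1+1/\sqrt\kappa)H$.

(c) Group $g$ has sum $r_g\sqrt{kw}\,e$. Put $s_g=\langle\sigma(S),e\rangle+\sqrt{kw}\sum_{j<g}r_j$. We claim that
$$s_g\ge r_g\sqrt M\qquad(0\le g\le G).\tag{5}$$
For $g=0$, since $\kappa\ge1000$,
$$r_0\sqrt M\le(1+1/\sqrt\kappa)\sqrt{aH}\le\sqrt{aH}+1.01N\le aL+Nt\le s_0 .$$
By (2), $\sqrt{kw}\ge3\sqrt M/k$. So (5) for $g$ gives $s_{g+1}\ge(1+3/k)r_g\sqrt M\ge r_{g+1}\sqrt M$. This proves (5), and $E(Q)\ge s_G^2/M\ge r_G^2$ follows.

We now show that the cluster containing $S$ absorbs the groups in order. Suppose the current clusters are the unabsorbed clumps and one cluster $A$, which consists of $S$, all groups before $g$, and a proper (possibly empty) subset of the clumps of group $g$. Write $r=r_g$.

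By (5), $E(A)\ge r^2$, so all current energies are at least $r^2$. We also have $\|\sigma(S)\|\le aL+4N\le2r\sqrt M$ and $\sum_{j<g}r_j\le kr/2$. Using (2),
$$\|\sigma(A)\|\le2r\sqrt M+\sqrt{kw}\,(kr/2+r)\le6r\sqrt M,\qquad\text{so}\quad E(A)\le37r^2 .$$

Let $X$ be an unabsorbed clump of group $g$. It is orthogonal to the absorbed clumps of that group, so
$$\langle\sigma(A),\sigma(X)\rangle=s_g\,r\sqrt{w/k}\ge r^2\sqrt{Mw/k}\ge kwr^2/6 .$$
For large $k$ this exceeds $wE(A)$. Then (1) gives $W(A,X)<r^2$. By (a), this is cheaper than merging any two clumps.

Finally, let $X'$ be a clump of a later group, with energy $r'^2$. Then $r'^2-r^2\ge2rr'/k$. Also $|A|\ge M/2$, and
$$\langle\sigma(A),\sigma(X')\rangle\le6rr'\sqrt{Mw}\le36Mrr'/k^{3/2}.$$
By (1), for large $k$,
$$(|A|+w)\big(W(A,X')-W(A,X)\big)\ge Mrr'\Big(\frac1k-\frac{72}{k^{3/2}}\Big)>0 .$$
So the next merge joins $A$ to a clump of group $g$. It costs less than $r^2$, so it is safe. $\square$

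*Proof of Lemma 2.5.* The merges on the path from $A$ to $A'$ have nondecreasing costs in $[0,T]$. Cut $[0,T]$ into $g=\lceil\sqrt m\rceil$ intervals of equal length. This cuts the path into at most $g$ segments.

Consider a segment that leads from $B$ to $B\cup U$, and let $c$ be the cost of its first merge. Just before that merge, $U$ is a union of current clusters $U_1,\dots,U_\ell$ with pairwise costs at least $c$. By Fact 1(a),
$$ESS(U)-\sum_iESS(U_i)\ge(\ell-1)c .$$
The run builds $B\cup U$ from $B,U_1,\dots,U_\ell$ in $\ell$ merges, each of cost at most $c+T/g$. So
$$ESS(B\cup U)-ESS(B)-\sum_iESS(U_i)\le\ell(c+T/g).$$
Subtracting gives $W(B,U)\le c+\ell T/g\le T(1+|U|/g)$. By the identity in (3), the centroid moves during the segment by at most
$$\frac{\sqrt{|U|\,W(B,U)}}{|A|}\le\frac{\sqrt T}{|A|}\Big(\sqrt{|U|}+\frac{|U|}{\sqrt g}\Big).$$
The sizes $|U|$ sum to $m$. By Cauchy–Schwarz, the expressions in parentheses sum to at most $\sqrt{gm}+m/\sqrt g\le3m^{3/4}$. $\square$

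### A.3 Proofs for Average-Linkage

*Proof of Lemma 3.1.* Pick $(x,y)$ uniformly from $A\times B$. Start just before the merge of $A$ and $B$, and undo the earlier merges one at a time. After $i$ have been undone, let $A_i,B_i$ be the clusters containing $x,y$. Let $V_i=\mathrm{avg}(A_i,B_i)$, and let $m_i$ be the minimum cost in that partition.

Given the history up to step $i$, the pair $(x,y)$ is uniform in $A_i\times B_i$. So $(V_i)$ is a martingale that ends at $\mathrm{dist}(x,y)$. The sequence $m_i$ is nonincreasing, $m_i\le V_i$, and all clusters at step $i$ have height at most $\gamma m_i$. In particular, $V_0\le h(x,y)\le\gamma V_0$, and we may assume $V_0>0$.

We need two estimates:
$$|V_{i+1}-V_i|\le\gamma m_{i+1},\qquad\mathbb E\big[\,|\mathrm{dist}(x,y)-V_i|\ \big|\ A_i,B_i\big]\le2\gamma m_i.\tag{6}$$
For the first, suppose $A_i$ splits into $A'$ and $A''$. Then $V_i$ lies between $\mathrm{avg}(A',B_i)$ and $\mathrm{avg}(A'',B_i)$, which differ by at most $\mathrm{avg}(A',A'')\le\gamma m_{i+1}$. A split of $B_i$ is symmetric.

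For the second, compare $(x,y)$ with an independent copy. The triangle inequality bounds the expectation by $\mathrm{avg}(A_i,A_i)+\mathrm{avg}(B_i,B_i)$. Each term is a weighted average of zero and of merge costs inside the cluster, so it is at most $\gamma m_i$.

*Claim: given any history with $V_j=v>0$, the martingale stays above $v/2$ from then on with probability at least $1/(24\gamma)$.*

For $i\ge j$ we have $m_i\le v$. Stop when $V_i\le v/2$, when $V_i\ge5\gamma v$, or when the process ends. By (6), the stopped value is at most $6\gamma v$. Its mean is $v$, so it exceeds $v/2$ with probability at least $1/(12\gamma)$. On that event, either the process has ended or $V_i\ge5\gamma v$. In the latter case, Doob's maximal inequality and (6) bound the probability of a later fall to $v/2$ by $2\gamma v/(4.5\gamma v)<1/2$. This proves the claim.

By (6), $V_i\le(1+\gamma)V_{i+1}$. So when the martingale first falls to $v/2$ or below, it is still at least $v/(2+2\gamma)$. Applying the claim again after each such fall gives, for every integer $s\ge1$,
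$$\Pr\big[\mathrm{dist}(x,y)<V_0(2+2\gamma)^{-s}\big]\le\Big(1-\frac1{24\gamma}\Big)^s .$$
For $s=\lceil24\gamma\ln(2/\varepsilon)\rceil$ this is at most $\varepsilon/2$. By Markov's inequality, $\mathrm{dist}(x,y)>2V_0/\varepsilon$ has probability at most $\varepsilon/2$. Since $V_0\le h(x,y)\le\gamma V_0$, the lemma follows. $\square$

*Proof of Lemma 3.2.* For $i\ne j$, the distances $\|b_i-b_j\|=\|b_i'-b_j'\|$ lie in $[1.413,1.415]$, as does $t$. The distances $\|b_i-b_j'\|$ lie in $[1.999,2.001]$.

Use the blocks from the proof of Lemma 2.3. All distances between blocks exceed $t$. So the merges of cost at most $t$ form $Z$ and the same pairs as there. Any two of these pairs have cost at least $(1.413+1.999)/2>1.7>\alpha$, and an ordinary pair has cost at least $H$ with $Z$. In the YES case, $\{b_1,b_2\}$ therefore joins $Z$ next, at cost $\alpha$.

Any two unions of ordinary pairs have cost at most $2.001$. Each has cost at least $Ha/(a+2)>2.1$ with the cluster containing $Z$. So the ordinary pairs merge into one cluster. Finally, $\mathrm{avg}(Z,Y)=H$ by definition, and
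$$\mathrm{avg}(Z^*,Y^*)\ge\frac a{a+2}\cdot\frac{(N-2)\alpha+N\alpha'}{2N-2}\ge H+\frac{\alpha'-\alpha}{2N-2}-\frac6a\ge H+\frac{0.5}N .\qquad\square$$
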